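\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[square,authoryear]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{prob}[proposition]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Nz}{\mathbb N_0}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\MM}{\mathsf M}
\newcommand{\FF}{\mathfrak F}
\newcommand{\GG}{\mathfrak G}
\newcommand{\Uset}{\mathcal U}
\newcommand{\Wset}{\mathcal W}
\newcommand{\Esp}{\mathcal E}
\newcommand{\Um}{U_{\max}}
\newcommand{\Us}{U^\star}
\newcommand{\tr}{^{\mathsf T}}
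\newcommand{\eps}{\varepsilon}
\newcommand{\Let}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\title[Critical control authority over noisy channels]{The critical control authority for mean-square boundedness over noisy control channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear system of spectral radius one receives bounded inputs through a channel with random gains, and is disturbed by noise whose conditional mean may wander in a compact set. We assume that the channel is uniformly mixing and that both noises have bounded conditional moments of some order $q>2n+1$, where $n$ is the size of the largest unit-circle Jordan block. We determine exactly when the state can be kept mean-square bounded against every such disturbance. When inputs and noise means range over balls, this gives a formula for the critical control authority. A static feedback of the state and the predicted gain succeeds above the critical value, and no policy succeeds at or below it. For i.i.d.\ channels, a randomized policy succeeds above it without knowing the channel statistics.

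At distance $\eps$ above a finite critical value, the best mean-square bound has order $\eps^{-(4n-2)}$, provided that the channel is i.i.d.\ or finite-state Markov, the unit-circle eigenvalues are roots of unity, and their Jordan blocks all have size $n$. For a planar oscillator with an i.i.d.\ channel the order is $\eps^{-2}$ at almost every frequency, although no growth rate is valid at all frequencies.
\end{abstract}

\maketitle

\section{Introduction}

In a networked control system the command applied to the plant may be an erased or faded version of the command that was sent. For unconstrained inputs, the limits that such a channel places on mean-square stabilization have been studied in depth \citep{Elia,Schenato}. A hard bound on the inputs adds a different limit. Global stabilization then requires the spectral radius of the system matrix $A$ to be at most one \citep{YSS}, and the input bound, or \emph{control authority}, has to compete with the process noise.

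\citet{Ramponi} showed that a stabilizable, Lyapunov stable system can be kept mean-square bounded if the authority is large compared with a bound $C_1$ on the first moment of the noise. The noise is independent, with bounded fourth moments, but need not be centred or identically distributed. \citet{Source}, whose main result we improve, extended this to channels with bounded i.i.d.\ multiplicative noise. Their Proposition~3.2 requires a small noise-to-signal ratio in the channel, and an authority that diverges as this ratio approaches its permitted limit.

Later work removed the lower bound on the authority for centred noise. See \citep{CRHL,GC} for a perfect channel and \citep{MCQ} for Bernoulli dropouts with any nonzero success probability. For the noise class of \citep{Source}, however, some lower bound is unavoidable, because the mean of the noise can resonate with the plant. To our knowledge its exact value has not been found, nor has the size of the state near that value. Bounded variance under input saturation, without a channel, is also studied in \citep{SWS}.

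The closest results on persistent disturbances are deterministic. \citet{BRU} give an exact set-inclusion condition for inventory systems, where $A=I$. \citet{BO} work with the Minkowski difference of the input and disturbance sets, and \citet{TMI} bound the tolerable disturbance by means of eigenvectors and support functions.

We consider systems of spectral radius one, under the moment and mixing hypotheses of \S\ref{s:setup}. These hypotheses cover the setting of \citep[Proposition~3.2]{Source}. We obtain:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item a necessary and sufficient condition for mean-square boundedness against a class of biased noises, and from it the critical authority $\Us$, with no restriction on the noise-to-signal ratio;
\item for i.i.d.\ channels, one randomized policy that succeeds above $\Us$ without knowing even the signs of the mean gains;
\item the order of the best mean-square bound near $\Us$ for i.i.d.\ and finite-state Markov channels, when the unit-circle eigenvalues are roots of unity with Jordan blocks of equal size;
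\item a proof, for the planar oscillator, that both $\Us$ and this order depend on the arithmetic of the frequency.
\end{itemize}

Several ingredients are borrowed. Our feedback minimizes a linearized Lyapunov drift, as does the MaxWeight rule of \citet{TE}. The Lyapunov function is implicitly defined in the manner of \citet{Korobov} and \citet{PEP}, and its matrix solves the parametric Lyapunov equation of \citet{ZDL}. Support functions averaged over a torus are used for oscillators in \citep{FO}. For a scalar integrator, the order $\eps^{-2}$ is the heavy-traffic law of \citet{Kingman}. The main step here is Lemma~\ref{l:drift}, which shows that the bias and the channel compete only along eigenvectors of $A\tr$, with an error small enough to give the critical exponent.

\subsection*{Notation}
We write $\norm\cdot$ for the Euclidean norm and its induced matrix norm, $\odot$ for the entrywise product, and $\EE^{\FF}$ for conditional expectation given $\FF$. We put $a_\pm\Let\max\{\pm a,0\}$, and $a^M\Let\exp(M\log a)$ for $a>0$ and a square matrix $M$. The projection onto the centred ball of radius $r$ is $\sat_r$. Positive constants $c,C$ may change from line to line, and $f\asymp h$ means $ch\le f\le Ch$.

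Section~\ref{s:setup} sets up the problem, Section~\ref{s:main} states the results, and Section~\ref{s:proofs} proves them.

\section{Problem Setup}\label{s:setup}

The system is
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+B(\nu_t\odot u_t)+w_t,\qquad x_0=\bar x,\qquad t\in\Nz,
\end{equation}
with state $x_t\in\R^d$, channel gains $\nu_t\in\R^m$, and input $u_t$ in a nonempty compact set $\Uset\subset\R^m$. Information about the channel, together with any randomization used by the controller, is described by a filtration $(\GG_t)$ such that $\nu_t$ is $\GG_{t+1}$-measurable. The \emph{predicted gain} is $\hat\nu_t\Let\EE^{\GG_t}[\nu_t]$.

An \emph{admissible policy} chooses $u_t\in\Uset$ measurably from $x_0,\dots,x_t$ and $\GG_t$. Thus $x_t$ and $u_t$ are measurable with respect to $\FF_t\Let\GG_t\vee\sigma(w_0,\dots,w_{t-1})$.

Fix an exponent $q$ and a nonempty compact set $\Wset\subset\R^d$. We call $(w_t)$ a \emph{$\Wset$-noise} if it is independent of $\bigvee_t\GG_t$ and, for some constant $C_q$ and all $t$, almost surely
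\begin{equation}\label{e:noise}
\EE[w_t\mid w_0,\dots,w_{t-1}]\in\Wset,\qquad
\EE[\norm{w_t}^q\mid w_0,\dots,w_{t-1}]\le C_q .
\end{equation}

\begin{prob}\label{prob}
Decide whether some admissible policy achieves $\sup_t\EE_{\bar x}[\norm{x_t}^2]<\infty$ for every $\bar x$ and every $\Wset$-noise, and construct one if so.
\end{prob}

The following hypotheses are in force throughout.

\begin{assumption}\label{a:basic}\mbox{}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The spectral radius of $A$ is $1$, and $q>2n+1$, where $n$ is the largest size of a complex Jordan block of $A$ with eigenvalue on the unit circle.
\item The conditional moments $\EE^{\GG_t}[\norm{\nu_t}^q]$ are bounded by a constant.
\item\label{a:mix} The $\hat\nu_t$ have a common law $\lambda$. There are constants $\beta_s\to0$ such that, for all $t$ and $s$, the conditional law of $\hat\nu_{t+s}$ given $\GG_t$ is almost surely within $1$-Wasserstein distance $\beta_s$ of $\lambda$.
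\end{enumerate}
\end{assumption}

The other values of the spectral radius are trivial. Below $1$ every policy works. Above $1$ the relation $\EE[x_{t+1}]=A\EE[x_t]+O(1)$ forces divergence from suitable initial states. If $A$ is Lyapunov stable then $n=1$, so $q=4$ is allowed.

We call the channel \emph{Markov} if $\hat\nu_t$ is a fixed function of $\theta_t$, where $(\theta_t)$ is a stationary, irreducible, aperiodic, finite-state Markov chain with respect to $(\GG_t)$. Such a channel satisfies \ref{a:mix}. For an \emph{i.i.d.\ channel} with mean $\mu$ it is understood that $\nu_t$ is independent of $\GG_t$. Then $\hat\nu_t=\mu$, and the channel is Markov with one state. In this case our policies need no acknowledgements.

After a change of coordinates we have $x=(x^{(1)},x^{(2)})$ and $A=\diag(A_1,A_2)$, with $B$ split into $B_1,B_2$ accordingly. Here $A_1$ is Schur stable, and $A_2$ is a direct sum of blocks $(I_k+N_k)\otimes R_0$, where $k\le n$, $N_k$ is the lower shift matrix, and $R_0$ is $\pm1$ or a planar rotation. Let $R$, $N$ and $G$ be the direct sums of the corresponding blocks
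\[
I_k\otimes R_0,\qquad N_k\otimes I,\qquad \diag(0,1,\dots,k-1)\otimes I,
\]
and let $\Pi$ be the orthogonal projection onto $\ker G=\ker N\tr$. The matrix $R$ is orthogonal and commutes with $N$, $N\tr$, $G$ and $\Pi$, and
\begin{equation}\label{e:jordan}
A_2=R(I+N),\qquad a^GNa^{-G}=aN\quad(a>0).
\end{equation}
We call these \emph{Jordan coordinates}.

Let $\Esp\subset\R^d$ be spanned by the real and imaginary parts of the eigenvectors of $A\tr$ with eigenvalues on the unit circle. Define $\Esp_k\subset\Esp$ in the same way, using only eigenvectors that start a Jordan chain of length at least $k$. In Jordan coordinates,
\[
\Esp=\ker N\tr,\qquad \Esp_k=\Esp\cap\operatorname{range}(N\tr)^{k-1},\qquad A\tr=R^{-1}\text{ on }\Esp .
\]
The closure $\mathbb T$ of the powers of $A\tr|_{\Esp}$ is therefore a compact abelian group. For continuous $f$ and $\xi\in\Esp$, Weyl's equidistribution theorem gives
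\begin{equation}\label{e:mean}
\MM[f](\xi)\Let\lim_{L\to\infty}\frac1L\sum_{s=0}^{L-1}f\bigl((A\tr)^s\xi\bigr)=\int_{\mathbb T}f(O\xi)\,dO,
\end{equation}
where $dO$ is Haar probability measure. The convergence is uniform on bounded sets by equicontinuity. The same statements hold with negative powers of $A\tr|_{\Esp}$.

\section{Main Results}\label{s:main}

The net push that the noise can exert against the controller in a direction $\xi$ is
\[
g(\xi,\mu)\Let\max_{w\in\Wset}\ip\xi w+\min_{u\in\Uset}\ip\xi{B(\mu\odot u)},\qquad
g(\xi)\Let\int g(\xi,\mu)\,\lambda(d\mu).
\]
Both functions are Lipschitz and positively homogeneous in $\xi$.

\begin{proposition}\label{p:main}
Under Assumption~\ref{a:basic}, Problem~\ref{prob} is solvable if and only if
\begin{equation}\label{e:cond}
\MM[g](\xi)<0\qquad\text{for every }\xi\in\Esp\setminus\{0\}.
\end{equation}
More precisely:
\begin{enumerate}[label=(\alph*),leftmargin=*]
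\item There is a static feedback $u_t=\pi(x_t,\hat\nu_t)$, depending only on $A,B,\Uset,q$, that solves the problem whenever \eqref{e:cond} holds (see \eqref{e:policy} below).
\item If \eqref{e:cond} fails, there is a bounded $\Wset$-noise with independent terms such that $\liminf_t t^{-1}\EE_{\bar x}[\norm{x_t}^2]>0$ for every admissible policy and every $\bar x$.
\end{enumerate}
\end{proposition}

The remaining statements concern balls.

\begin{assumption}\label{a:ball}
In addition to Assumption~\ref{a:basic}, $\Uset$ and $\Wset$ are centred Euclidean balls of radii $\Um>0$ and $C_1>0$.
\end{assumption}

Now $g(\xi)=C_1\norm\xi-\Um\phi(\xi)$, where $\phi(\xi)\Let\EE\bigl[\norm{\hat\nu_0\odot B\tr\xi}\bigr]$. Define the \emph{critical authority}
\begin{equation}\label{e:Ustar}
\Us\Let C_1\max_{\xi\in\Esp,\ \norm\xi=1}\frac{\MM[\norm\cdot](\xi)}{\MM[\phi](\xi)}\in(0,\infty].
\end{equation}

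\begin{proposition}\label{p:ball}
Let Assumption~\ref{a:ball} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Problem~\ref{prob} is solvable if and only if $\Um>\Us$. This remains true if the noise is further required to have independent terms with $\EE[\norm{w_t}]\le C_1$.
\item We have $\Us<\infty$ if and only if $(A,B_\circ)$ is stabilizable. Here $B_\circ$ is $B$ with column $i$ set to zero whenever $(\hat\nu_0)_i=0$ almost surely.
\item There is a randomized policy, depending only on $A,m,\Um,q$ and observing only the states, that solves Problem~\ref{prob} for every $B$, every $C_1$ and every i.i.d.\ channel for which $\Um>\Us$.
\end{enumerate}
\end{proposition}

\begin{remark}
For an i.i.d.\ channel, $\Us$ depends on the channel only through its mean $\mu$. In the setting of \citep{Source}, $A_2$ is orthogonal and $\mathfrak R\Let[A_2^{\kappa-1}B_2\ \cdots\ B_2]$ has full row rank, with pseudoinverse $\mathfrak R^+$. Any $\kappa$ consecutive terms $\phi((A\tr)^s\xi)$ then sum to at least $\min_i\abs{\mu_i}\,\norm\xi/\norm{\mathfrak R^+}$. Hence
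\[
\Us\le\kappa C_1\norm{\mathfrak R^+}\max_i\abs{\mu_i}^{-1}.
\]
The right-hand side is the numerator in condition (vii.b) of that paper. Its denominator, the noise-to-signal condition (vii.a), and the boundedness of the gains are thus all unnecessary. In this setting our feedback simply has length $\Um$ and direction $-\mu\odot B_2\tr A_2x^{(2)}_t$.

With $\Wset=\{0\}$ and $\Uset$ a ball, \eqref{e:cond} reduces to stabilizability of $(A,B_\circ)$. This recovers the known sufficiency of any positive authority for centred noise.
\end{remark}

Next we ask how large the state must be near $\Us$. Fix $C_q>C_1^q$ and set
\[
\zeta(\Um)\Let\inf_{\text{policies}}\ \sup_{w}\ \sup_{t\in\Nz}\ \EE_0[\norm{x_t}^2],
\]
where $w$ ranges over the $\Wset$-noises that satisfy \eqref{e:noise} with this $C_q$. Our lower bounds use only independent noise with $\EE[\norm{w_t}]\le C_1$, so the next two propositions hold for that smaller class too.

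\begin{proposition}\label{p:rate}
Let Assumption~\ref{a:ball} hold and $\Us<\infty$. The following bounds hold for all small $\eps>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the maximum in \eqref{e:Ustar} is attained in $\Esp_k$, then $\zeta(\Us+\eps)\ge c\,\eps^{-(4k-2)}$.
\item If the channel is Markov and all unit-circle eigenvalues of $A$ are roots of unity, then $\zeta(\Us+\eps)\le C\eps^{-(4n-2)}$. A static feedback tuned to $\eps$ achieves this bound.
\end{enumerate}
In particular, if the hypotheses of {\rm(b)} hold and all unit-circle Jordan blocks have size $n$, then $\zeta(\Us+\eps)\asymp\eps^{-(4n-2)}$.
\end{proposition}

\begin{example}
Take a chain of $n$ integrators, $A=I+N_n$ and $B=(1,0,\dots,0)\tr$, with a Markov channel. Then $\Esp=\Esp_n$ is spanned by $B$, so $\Us=C_1/\EE[\abs{\hat\nu_0}]$. When this is finite, $\zeta(\Us+\eps)\asymp\eps^{-(4n-2)}$.

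Bernoulli dropouts with success probability $\rho$ give $\Us=C_1/\rho$. Thus the authority in the scalar example of \citep{Source} cannot be lowered. If instead $\nu_t=\pm1$ keeps its previous sign with probability $\rho\in(0,1)$, and past gains are acknowledged, then $\Us=C_1/\abs{2\rho-1}$. This is finite for $\rho\ne1/2$, although the channel has mean zero.
\end{example}

Some arithmetic hypothesis is needed in Proposition~\ref{p:rate}(b), as the simplest oscillator shows.

\begin{proposition}\label{p:osc}
Let Assumption~\ref{a:ball} hold. Let $A$ be the planar rotation through $\pi\vartheta$, $0<\vartheta<1$, let $B$ be a unit vector, and let the channel be i.i.d.\ with mean $\mu\neq0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\vartheta$ is irrational, then $\Us=\frac\pi2C_1/\abs\mu$. If $\vartheta=j/k$ in lowest terms, then $\Us=k\tan\bigl(\frac\pi{2k}\bigr)C_1/\abs\mu$.
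\item For every rational $\vartheta$ and almost every irrational $\vartheta$, we have $\zeta(\Us+\eps)\asymp\eps^{-2}$ as $\eps\downarrow0$.
\item For every function $\psi:(0,1)\to(0,\infty)$ there is an irrational $\vartheta$ such that $\limsup_{\eps\downarrow0}\zeta(\Us+\eps)/\psi(\eps)=\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}
The value $\Us$ is a worst case over a noise class, and an individual noise may need less authority. We do not determine the order of $\zeta$ when no maximizer in \eqref{e:Ustar} lies in $\Esp_n$, or for irrational frequencies beyond Proposition~\ref{p:osc}.
\end{remark}

\section{Proofs of Propositions \ref{p:main}, \ref{p:ball}, \ref{p:rate} and \ref{p:osc}}\label{s:proofs}

The proof in \citep{Source} rests on the moment bound of \citet{PR}. We need a criterion that allows a vanishing drift and has explicit constants. Its hypothesis is a polynomial drift condition of the kind used in \citep{JR}.

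\begin{lemma}\label{l:tail}
Let $Y_j,b_j\ge0$ be adapted to a filtration $(\mathfrak H_j)$, with $\EE[b_j]\le b$. Suppose that $0<\alpha<1$, $0<a\le1$, and
\[
\EE^{\mathfrak H_j}[Y_{j+1}]\le Y_j-aY_j^\alpha+b_j\qquad(j\in\Nz).
\]
Then for all $j$ and all $s\ge1$,
\[
\PP(Y_j\ge s)\le\frac{\EE[Y_0]}s+\frac{4b}{\alpha a s^\alpha}.
\]
\end{lemma}

\begin{proof}
Put $s_0\Let s$ and $s_{i+1}\Let s_i+as_i^\alpha$, so that $s_{i+1}\le2s_i$. For $0\le y\le s_{i+1}$ we have $ay^\alpha\ge ays_i^\alpha/s_{i+1}$, and hence $y-ay^\alpha\le ys_i/s_{i+1}$. It follows that
\[
\EE^{\mathfrak H_j}[\min\{1,Y_{j+1}/s_i\}]\le\min\{1,Y_j/s_{i+1}\}+b_j/s_i ,
\]
the case $Y_j>s_{i+1}$ being trivial. Iterating backwards in time gives
\[
\PP(Y_j\ge s)\le\EE[\min\{1,Y_j/s_0\}]\le\EE[Y_0]/s+b\sum_i s_i^{-1}.
\]
Finally, $s_i^{-\alpha}-s_{i+1}^{-\alpha}\ge\alpha as_i^\alpha s_{i+1}^{-1-\alpha}\ge\alpha a/(4s_i)$, and the sum telescopes.
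\end{proof}

All policies and upper bounds are worked out in Jordan coordinates. This affects only constants: under $x\mapsto Sx$, the set $\Wset$ becomes $S\Wset$, directions transform by $\xi\mapsto(S\tr)^{-1}\xi$, and the value of $g$ is unchanged.

The forcing term in \eqref{e:sys} is bounded in mean square and $A_1$ is Schur stable. So for each fixed $L$, Minkowski's inequality gives
\begin{equation}\label{e:reduce}
\sup_t\EE[\norm{x_t}^2]\le C\Bigl(1+\norm{\bar x}^2+\sup_j\EE[\norm{x^{(2)}_{jL}}^2]\Bigr).
\end{equation}

To build the Lyapunov function, fix $\gamma\in[1,2)$ and put
\[
\Lambda\Let I+\gamma G,\qquad Z(s)\Let e^{-sN}\Pi e^{-sN\tr},\qquad Q\Let\int_0^\infty e^{-s}Z(s)\,ds .
\]

\begin{lemma}\label{l:V}
The matrix $Q$ is positive definite. For $z\ne0$ the equation $\ip{v^{-\Lambda}z}{Q^{-1}v^{-\Lambda}z}=1$ has a unique solution $v=V(z)>0$, which is smooth in $z$. Let $F\Let V^q$ and $p\Let\Pi\nabla F$, with $V,F,p$ equal to zero at the origin. Then:
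\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $V(Rz)=V(z)$, $p(Rz)=Rp(z)$, $V(v^\Lambda z)=vV(z)$, and $p(v^\Lambda z)=v^{q-1}p(z)$.
\item $V(z)\le C(1+\norm z)$, $\norm z\le C(1+V(z))^{1+\gamma(n-1)}$, and $\norm{p(z)}\le CV(z)^{q-1}$.
\item There are $c_0,C_0>0$ such that $\ip{\nabla F(y)}{Ny}\le-c_0+C_0\norm{p(y)}$ whenever $V(y)=1$.
\item If $V(y)=1$, then for every $h$,
\begin{gather*}
F(y+h)\le1+\ip{\nabla F(y)}h+C(\norm h^2+\norm h^q),\\
\norm{p(y+h)-p(y)}\le C(\norm h+\norm h^{q-1}).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
If $\ip y{Qy}=0$, then $\Pi(N\tr)^jy=0$ for all $j$, so $y=0$. We have $Z'=-NZ-ZN\tr$. By \eqref{e:jordan} we also have $Z(s)=s^GZ(1)s^G$, so $sZ'=GZ+ZG$. Integrating both identities by parts against $e^{-s}$ gives
\[
NQ+QN\tr=\Pi-Q,\qquad
\Lambda Q+Q\Lambda=\int_0^\infty(2-\gamma+\gamma s)e^{-s}Z(s)\,ds\succ0 .
\]
Thus $P\Let Q^{-1}$ satisfies
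\begin{equation}\label{e:P}
PN+N\tr P=P\Pi P-P,\qquad P\Lambda+\Lambda P\succ0 .
\end{equation}
By the second relation, $\ip{v^{-\Lambda}z}{Pv^{-\Lambda}z}$ has negative derivative in $v$. It decreases from $\infty$ to $0$, so $V$ is well defined, and it is smooth by the implicit function theorem.

The identities for $V$ in (a) follow from the definition, since $R$ commutes with $P$ and $\Lambda$. Differentiating them and using $\Pi v^\Lambda=v\Pi$ gives the identities for $p$. Part (b) follows by scaling to the ellipsoid $\{V=1\}$, because the eigenvalues of $\Lambda$ lie in $[1,1+\gamma(n-1)]$.

On that ellipsoid, $\nabla F(y)=qPy/\ip y{P\Lambda y}$. By \eqref{e:P},
\[
\ip{\nabla F(y)}{Ny}=\frac{q\,(\norm{\Pi Py}^2-1)}{2\ip y{P\Lambda y}}
=\tfrac12\norm{\Pi Py}\,\norm{p(y)}-\frac q{2\ip y{P\Lambda y}},
\]
and compactness gives (c). For $\norm h\le\frac12\min_{V(y)=1}\norm y$, part (d) is Taylor's theorem. For larger $h$ it follows from the growth bounds in (b).
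\end{proof}

Given a gain $K\in(0,1]$, put $z_t\Let K^Gx^{(2)}_t$. Our feedback is
\begin{equation}\label{e:policy}
u_t\in\operatorname*{arg\,min}_{u\in\Uset}\ \ip{Rp(z_t)}{B_2(\hat\nu_t\odot u)} .
\end{equation}
We take the lexicographically smallest minimizer, which is a Borel choice. For an arbitrary admissible policy, let $\eta_t\ge0$ be the least number such that
\[
\ip{Rp(z_t)}{B_2(\hat\nu_t\odot(u_t-u))}\le\eta_t\norm{p(z_t)}\qquad\text{for all }u\in\Uset .
\]
The $\eta_t$ are uniformly bounded, because the $\hat\nu_t$ are. Under \eqref{e:policy} they vanish.

\begin{lemma}\label{l:drift}
Fix $L\ge1$ and an admissible policy, and write $v\Let V(z_t)$ and $\xi\Let p(z_t)\in\Esp$. On $\{v<1\}$ we have $\EE^{\FF_t}[F(z_{t+L})]\le C$. On $\{v\ge1\}$,
\begin{equation}\label{e:drift}
\begin{aligned}
\EE^{\FF_t}[F(z_{t+L})]\le{}& v^q-c_0LKv^{q-\gamma}+C_0LKv^{1-\gamma}\norm\xi+Cv^{q-2}\\
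&+\sum_{s=0}^{L-1}\EE^{\FF_t}\bigl[g(R^{s+1}\xi,\hat\nu_{t+s})+\eta_{t+s}\norm\xi\bigr],
\end{aligned}
\end{equation}
and
\begin{equation}\label{e:slow}
\EE^{\FF_t}\bigl[\norm{R^{-s}p(z_{t+s})-\xi}\bigr]\le Cv^{q-2}\qquad(0\le s\le L).
\end{equation}
The constant $C$ does not depend on $t$, $K$ or the policy. It depends on the noise only through $C_q$, and on $\Uset$ only through a bound on $\max_{u\in\Uset}\norm u$.
\end{lemma}

\begin{proof}
Let $e_t\Let B_2(\nu_t\odot u_t)+w^{(2)}_t$ and $S\Let1+\sum_{s<L}\norm{e_{t+s}}$. Then $\EE^{\FF_t}[S^q]\le C$, and \eqref{e:jordan} gives
\[
z_{t+1}=R(I+KN)z_t+K^Ge_t .
\]
If $v<1$, then $\norm{z_{t+L}}\le CS$, and the first claim follows from Lemma~\ref{l:V}(b).

Let $v\ge1$. Put $y_s\Let v^{-\Lambda}R^{-s}z_{t+s}$ and $\tau\Let Kv^{-\gamma}\le1/v$. Then $V(y_0)=1$ and
\[
y_{s+1}=(I+\tau N)y_s+v^{-1}\tau^GR^{-s-1}e_{t+s}.
\]
By induction, $\norm{y_s-y_0}\le CS/v$ for $s\le L$. Lemma~\ref{l:V}(a),(d) therefore gives
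\[
\norm{R^{-s}p(z_{t+s})-\xi}=v^{q-1}\norm{p(y_s)-p(y_0)}\le CS^{q-1}v^{q-2},
\]
which proves \eqref{e:slow}.

Since $\norm{\tau^G-\Pi}\le\tau\le1/v$, summing the recursion yields
\[
\Bigl\|y_L-y_0-L\tau Ny_0-v^{-1}\sum_{s<L}\Pi R^{-s-1}e_{t+s}\Bigr\|\le CSv^{-2}.
\]
Apply Lemma~\ref{l:V}(c),(d) at $y_0$ and multiply by $v^q$. As $F(z_{t+L})=v^qF(y_L)$ and $\xi=v^{q-1}p(y_0)$, we obtain
\begin{equation}\label{e:path}
\begin{aligned}
F(z_{t+L})\le{}& v^q-c_0LKv^{q-\gamma}+C_0LKv^{1-\gamma}\norm\xi\\
&+\sum_{s<L}\ip{R^{s+1}\xi}{e_{t+s}}+CS^qv^{q-2}.
\end{aligned}
\end{equation}
The noise is independent of the channel, so $\EE^{\FF_{t+s}}[\nu_{t+s}]=\hat\nu_{t+s}$ and $\EE^{\FF_{t+s}}[w_{t+s}]\in\Wset$. In the definition of $\eta_{t+s}$, replace $Rp(z_{t+s})$ by $R^{s+1}\xi$ and bound the error. This gives
\[
\EE^{\FF_{t+s}}\bigl[\ip{R^{s+1}\xi}{e_{t+s}}\bigr]\le g(R^{s+1}\xi,\hat\nu_{t+s})+\eta_{t+s}\norm\xi+C\norm{R^{-s}p(z_{t+s})-\xi}.
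\]
Now condition \eqref{e:path} on $\FF_t$ and use \eqref{e:slow}.
\end{proof}

All lower bounds come from the next lemma, which is stated in the original coordinates. Let $\bar w(\xi)$ be a maximizer of $\ip\xi\cdot$ over $\Wset$, and let $(\varsigma_t)$ be independent uniform signs, independent of $\bigvee_t\GG_t$.

\begin{lemma}\label{l:lower}
Let $\xi_0,\dots,\xi_T$ be nonzero vectors with $\xi_t=A\tr\xi_{t+1}$, let $\sigma>0$, and let
\begin{equation}\label{e:bad}
w_t=\bar w(\xi_{t+1})+\sigma\varsigma_t\,\xi_{t+1}/\norm{\xi_{t+1}}\qquad(0\le t<T).
\end{equation}
Put $D\Let\ip{\xi_0}{\bar x}+\sum_{t=1}^Tg(\xi_t)$. Under every admissible policy,
\[
\norm{\xi_T}\,\EE[\norm{x_T}^2]^{1/2}\ge\max\Bigl\{D,\ \frac\sigma{\sqrt2}\Bigl(\sum_{t=1}^T\norm{\xi_t}^2\Bigr)^{1/2}-D_-\Bigr\}.
\]
\end{lemma}

\begin{proof}
By \eqref{e:sys},
\[
\ip{\xi_T}{x_T}=\ip{\xi_0}{\bar x}+\sum_{t<T}\ip{\xi_{t+1}}{B(\nu_t\odot u_t)+w_t}.
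\]
Condition on the whole sequence $\varsigma$. The input $u_t$ is determined by $\GG_t$ and $\varsigma$, and $\varsigma$ is independent of the channel. Hence
\begin{align*}
\EE[\ip{\xi_{t+1}}{B(\nu_t\odot u_t)}\mid\varsigma]&=\EE[\ip{\xi_{t+1}}{B(\hat\nu_t\odot u_t)}\mid\varsigma]\\
&\ge\int\min_{u\in\Uset}\ip{\xi_{t+1}}{B(\mu\odot u)}\,\lambda(d\mu).
\end{align*}
Therefore $\EE[\ip{\xi_T}{x_T}\mid\varsigma]\ge D+X$, where $X\Let\sigma\sum_{t<T}\varsigma_t\norm{\xi_{t+1}}$. Taking expectations gives the first bound. For the second, use Jensen's inequality, the inequality $(D+X)_+\ge X_+-D_-$, and the symmetry relation $\EE[X_+^2]=\frac12\EE[X^2]$.
\end{proof}

Under Assumption~\ref{a:ball}, the noise \eqref{e:bad} has $\norm{w_t}=C_1+\sigma\varsigma_t$ whenever $\sigma\le C_1$. Thus $\EE[\norm{w_t}]=C_1$. When estimating $\zeta$ we take $\sigma\Let\min\{C_1,C_q^{1/q}-C_1\}$ and $w_t=0$ for $t\ge T$, so that \eqref{e:noise} holds.

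\begin{proof}[Proof of Proposition \ref{p:main}]
(a) Take $K=1$, and choose $\gamma\in(1,2)$ so close to $1$ that
\begin{equation}\label{e:gamma}
2\bigl(1+\gamma(n-1)\bigr)<q-\gamma .
\end{equation}
This is possible because $q>2n+1$.

Assume \eqref{e:cond}. By compactness, $\MM[g](\xi)\le-2\delta\norm\xi$ on $\Esp$ for some $\delta>0$. The function $g(\xi,\cdot)$ is $C\norm\xi$-Lipschitz. So Assumption~\ref{a:basic}\ref{a:mix} and \eqref{e:mean} give, for every sufficiently large $L$ and all $\xi\in\Esp$,
\[
\sum_{s<L}\EE^{\FF_t}[g(R^{s+1}\xi,\hat\nu_{t+s})]\le\sum_{s<L}\bigl(g(R^{s+1}\xi)+C\beta_s\norm\xi\bigr)\le-L\delta\norm\xi .
\]
Fix such an $L$, and define the event $\mathcal B_t\Let\{\sum_{s<L}\eta_{t+s}>L\delta/2\}$.

Because $1<\gamma<2$, for large $v$ we have $C_0v^{1-\gamma}\le\delta/2$ and $Cv^{q-2}\le\frac12c_0v^{q-\gamma}$ in \eqref{e:drift}. For bounded $v$, Lemma~\ref{l:drift} bounds $\EE^{\FF_t}[F(z_{t+L})]$ by a constant. With $a\Let\min\{1,c_0/2\}$, every admissible policy thus satisfies
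\begin{equation}\label{e:master}
\EE^{\FF_t}[F(z_{t+L})]\le F(z_t)-aF(z_t)^{1-\gamma/q}+C+CV(z_t)^{q-1}\PP(\mathcal B_t\mid\FF_t).
\end{equation}

Under \eqref{e:policy} the event $\mathcal B_t$ is empty. Lemma~\ref{l:tail}, applied to $Y_j=F(z_{jL})$, gives
\begin{equation}\label{e:tail}
\sup_j\PP\bigl(V(z_{jL})\ge r\bigr)\le Cr^{-(q-\gamma)}\qquad(r\ge1),
\end{equation}
with $C$ now depending on $\bar x$. By \eqref{e:gamma} and Lemma~\ref{l:V}(b), $\sup_j\EE[\norm{z_{jL}}^2]<\infty$. Then \eqref{e:reduce} completes the proof of (a).

(b) Suppose that $\MM[g](\xi)\ge0$ for some $\xi\in\Esp\setminus\{0\}$. Let $J\Let(A\tr|_{\Esp})^{-1}$, and define $S_T(\xi')\Let\sum_{t=1}^Tg(J^t\xi')$ on the compact orbit $\mathbb T\xi$. By \eqref{e:mean}, $S_T/T\to\MM[g](\xi)\ge0$ at every point of this orbit.

Some $\xi_0\in\mathbb T\xi$ satisfies $S_T(\xi_0)\ge0$ for all $T$. This is a lemma of \citet{Peres}, and here it has a short proof. If it failed, compactness would give $T_0,\delta>0$ such that each point of the orbit has some $T\le T_0$ with $S_T\le-\delta$. Concatenating such segments would give $\liminf S_T/T\le-\delta/T_0$, a contradiction.

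Take $\xi_t\Let J^t\xi_0$ and use \eqref{e:bad} for all $t$. The norms $\norm{\xi_t}$ are bounded above and away from zero, and $D\ge\ip{\xi_0}{\bar x}$ for every $T$. Lemma~\ref{l:lower} gives $\EE[\norm{x_T}^2]^{1/2}\ge c\sqrt T-C\norm{\bar x}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ball}]
(a) Condition \eqref{e:cond} is equivalent to $\Um>\Us$. For $\sigma\le C_1$, the noise just constructed has independent terms with $\EE[\norm{w_t}]=C_1$.

(b) Haar measure has full support. So $\MM[\phi](\xi)=0$ exactly when $B_\circ\tr(A\tr)^s\xi=0$ for all $s\ge0$. Such $\xi$ form an $A\tr$-invariant subspace of $\Esp$. It is nonzero exactly when $B_\circ\tr$ annihilates an eigenvector of $A\tr$ with eigenvalue on the unit circle. The claim follows from the Hautus test.

(c) Choose $K$ and $\gamma$ as in the proof of Proposition~\ref{p:main}(a). At each time $i^2$, $i\ge1$, draw a fresh uniform vector $\omega_i\in\{-1,1\}^m$ and apply $u_{i^2}=\Um\omega_i/\sqrt m$. The controller observes $e_t=x^{(2)}_{t+1}-A_2x^{(2)}_t$. After $k$ probes it forms
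\[
\hat B_k\Let\frac{\sqrt m}{k\Um}\sum_{i=1}^k\sat_{i^{1/4}}(e_{i^2})\,\omega_i\tr,\qquad \hat B_0\Let0 .
\]
At all other times it minimizes $\ip{Rp(z_t)}{\hat B_ku}$ over $\Uset$, using the latest estimate.

Given the history before $\omega_i$ is drawn, $e_{i^2}\omega_i\tr$ has mean $\Um B_2\diag(\mu)/\sqrt m$. The bias of $w_{i^2}$ does not contribute, because $\omega_i$ is centred and independent of the noise. Saturation changes this conditional mean by at most $Ci^{-(q-1)/4}$. The entries of the first $k$ summands are bounded by $k^{1/4}$. The Azuma--Hoeffding inequality therefore gives, for each fixed $\delta'>0$,
\[
\PP\bigl(\norm{\hat B_k-B_2\diag(\mu)}>\delta'\bigr)\le Ce^{-c\sqrt k}.
\]
Between probes, $\eta_t\le2\Um\norm{\hat B_k-B_2\diag(\mu)}$.

In \eqref{e:master}, take $L$ so large that the uniform bound on $\eta_t$ is at most $L\delta/4$. For large $t$, the block $[t,t+L)$ contains at most one probe. The event $\mathcal B_t$ then requires an estimation error above $\delta/(8\Um)$ within the block. Hence $\PP(\mathcal B_t)\le Ce^{-ct^{1/4}}$.

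Since $\norm{A_2^t}\le C(1+t)^{n-1}$, we also have $\EE[V(z_t)^q]\le C(1+t)^{nq}$. By H\"older's inequality, the last term of \eqref{e:master} has expectation at most
\[
C\,\EE[V(z_t)^q]^{1-1/q}\,\PP(\mathcal B_t)^{1/q}\le C .
\]
Lemma~\ref{l:tail} again yields \eqref{e:tail}, and mean-square boundedness follows as before. The numbers $L$ and $\delta$ enter only the analysis, not the policy.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rate}]
Let $\Um=\Us+\eps$ with $\eps\le1$. All constants below are independent of $\eps$.

(a) Let $\xi\in\Esp_k$ be a maximizer in \eqref{e:Ustar}. Then $\MM[g](\xi)=-\eps\MM[\phi](\xi)\ge-C\eps$. Fix $T$. Averaging over $\mathbb T$ shows that some $\xi'\in\mathbb T\xi\subset\Esp_k$ satisfies
\[
\sum_{s<T}\binom s{k-1}g\bigl((A\tr)^s\xi'\bigr)\ge\binom Tk\MM[g](\xi)\ge-C\eps T^k .
\]
Let $\tilde\xi$ be the direction given in Jordan coordinates by $N^{k-1}\xi'$. It satisfies $(N\tr)^{k-1}\tilde\xi=\xi'$, $(N\tr)^k\tilde\xi=0$ and $\norm{\tilde\xi}\le C$. The binomial expansion of $(I+N\tr)^s$ gives
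\[
\sum_{s<T}\Bigl\|(A\tr)^s\tilde\xi-\binom s{k-1}(A\tr)^s\xi'\Bigr\|\le CT^{k-1}.
\]
Put $\xi_t\Let(A\tr)^{T-t}\tilde\xi$, which is nonzero. Since $g$ is Lipschitz and positively homogeneous, for large $T$ we have
\[
\sum_{t=1}^Tg(\xi_t)\ge-C\eps T^k-CT^{k-1},\qquad\sum_{t=1}^T\norm{\xi_t}^2\ge cT^{2k-1}.
\]
Lemma~\ref{l:lower} now gives
\[
\zeta(\Um)^{1/2}\ge T^{k-1/2}\bigl(c-C\eps\sqrt T-C/\sqrt T\bigr).
\]
Choose $T=\lfloor c'\eps^{-2}\rfloor$ with $c'>0$ small enough.

(b) Take $\gamma=1$ and fix $L$ with $R^L=I$. By \eqref{e:Ustar},
\[
\MM[g](\xi)\le-\eps\MM[\phi](\xi)\le-c_1\eps\norm\xi\qquad(\xi\in\Esp)
\]
for some $c_1>0$. Use the feedback \eqref{e:policy} with $K\Let c_1\eps/C_0$, which is at most $1$ for small $\eps$.

We remove the fluctuations of the channel with a Poisson equation. Define
\begin{align*}
H(\xi,\theta)&\Let\sum_{s<L}\EE[g(R^{s+1}\xi,\hat\nu_s)\mid\theta_0=\theta],\\
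\chi(\xi,\theta)&\Let\sum_{j\ge0}\bigl(\EE[H(\xi,\theta_{jL})\mid\theta_0=\theta]-L\MM[g](\xi)\bigr).
\end{align*}
Because $R^L=I$, the stationary mean of $H(\xi,\cdot)$ is exactly $L\MM[g](\xi)$. The chain converges geometrically, so $\chi(\xi,\theta)$ is a linear combination, with fixed coefficients, of the finitely many $H(\xi,\theta')$. Thus $\chi$ is Lipschitz in $\xi$, vanishes at $\xi=0$, and satisfies
\begin{equation}\label{e:poisson}
H(\xi,\theta_t)+\EE^{\FF_t}[\chi(\xi,\theta_{t+L})]=\chi(\xi,\theta_t)+L\MM[g](\xi).
\end{equation}

By Lemma~\ref{l:V}(b) there is a constant $C'$ with $\abs{\chi(p(z),\theta)}\le\frac12F(z)+C'$. Put
\[
Y_j\Let F(z_{jL})+\chi(p(z_{jL}),\theta_{jL})+C',\qquad v\Let V(z_{jL}),
\]
so that $\frac12v^q\le Y_j\le C(1+v^q)$. On $\{v\ge1\}$, \eqref{e:slow} lets us replace $p(z_{(j+1)L})$ by $\xi=p(z_{jL})$ inside $\chi$, at an expected cost $Cv^{q-2}$. Now combine \eqref{e:drift} with \eqref{e:poisson}, and note that $C_0LK\norm\xi+L\MM[g](\xi)\le0$. Including the case $v<1$, we obtain
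\begin{align*}
\EE^{\FF_{jL}}[Y_{j+1}]&\le Y_j-c_0Kv^{q-1}+C(1+v^{q-2})\\
&\le Y_j-cKY_j^{1-1/q}+CK^{2-q}.
\end{align*}
The second line uses Young's inequality to absorb $Cv^{q-2}$ into $\frac12c_0Kv^{q-1}$.

Lemma~\ref{l:tail} gives $\PP(V(z_{jL})\ge r)\le C(Kr)^{1-q}$ for $r\ge2$. As $q-1>2n$, it follows that $\EE[(1+V(z_{jL}))^{2n}]\le CK^{-2n}$. Finally,
\[
\norm{x^{(2)}_t}\le K^{1-n}\norm{z_t}\le CK^{1-n}(1+V(z_t))^n .
\]
So \eqref{e:reduce} gives $\zeta(\Um)\le CK^{2-4n}$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:osc}]
(a) For a unit vector $\xi$, we have $\phi((A\tr)^s\xi)=\abs\mu\,\abs{\sin(\varphi+s\pi\vartheta)}$, with a phase $\varphi$ determined by $\xi$. For irrational $\vartheta$ the sine factor has mean $2/\pi$. For $\vartheta=j/k$ its mean is $\pi/k$-periodic in $\varphi$, and for $0\le\varphi\le\pi/k$ it equals
\[
\frac1k\sum_{s<k}\sin\Bigl(\varphi+\frac{s\pi}k\Bigr)=\frac{\cos(\varphi-\frac\pi{2k})}{k\sin\frac\pi{2k}} .
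\]
The minimum is $k^{-1}\cot\frac\pi{2k}$, and \eqref{e:Ustar} gives (a).

(b) Proposition~\ref{p:rate} gives the lower bound for every $\vartheta$ and the upper bound for rational $\vartheta$. For irrational $\vartheta$, the Fourier series of $\abs{\sin}$ gives, for all $L$ and $\varphi$,
\[
\Bigl|\sum_{s<L}\abs{\sin(\varphi+s\pi\vartheta)}-\frac{2L}\pi\Bigr|\le\Delta(\vartheta)\Let\frac4\pi\sum_{j\ge1}\frac1{(4j^2-1)\abs{\sin j\pi\vartheta}} .
\]
By subadditivity of $x\mapsto x^{2/3}$, we have $\int_0^1\Delta^{2/3}\,d\vartheta\le C\sum_jj^{-4/3}<\infty$. Hence $\Delta(\vartheta)<\infty$ almost everywhere. Fix such a $\vartheta$, and let $\Um=\Us+\eps$ with $\eps\le1$.

The mean effects $\mu\sum_{s<L}A^{L-1-s}Bu_s$ of $L$ admissible inputs form a compact convex set. In each unit direction its support function is at least
\[
\Um\abs\mu\,(2L/\pi-\Delta)=LC_1+2\abs\mu\eps L/\pi-\Um\abs\mu\Delta .
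\]
For $L=\lceil C/\eps\rceil$ with $C$ large, this set contains the centred disc of radius $r\Let LC_1+1$. We use a saturated block policy like that of \citep{Source}, with this longer block. At time $jL$ we choose the admissible block of inputs of least norm whose mean effect is $-\sat_r(A^Lx_{jL})$.

Put $y_j\Let A^Lx_{jL}-\sat_r(A^Lx_{jL})$, so that $\norm{y_j}=(\norm{x_{jL}}-r)_+$. Then $x_{(j+1)L}=y_j+d_j+M_j$. Here $d_j$ collects the conditional means of the noise, so $\norm{d_j}\le LC_1$, and $M_j$ is a sum of $L$ martingale differences. Consequently
\[
\norm{y_{j+1}}\le(\norm{y_j+M_j}-1)_+ .
\]
Given $\FF_{jL}$, the vector $M_j$ is centred and has second moment at most $CL$. By Burkholder's inequality its $q$-th moment is at most $CL^{q/2}$. The function $(\norm y-1)_+^q$ is twice continuously differentiable, with Hessian of norm at most $C\norm y^{q-2}$, and it is at most $\norm y^q-\norm y^{q-1}+1$. Taylor's theorem and Young's inequality give
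\begin{align*}
\EE^{\FF_{jL}}[\norm{y_{j+1}}^q]&\le\norm{y_j}^q-\norm{y_j}^{q-1}+CL\norm{y_j}^{q-2}+CL^{q/2}\\
&\le\norm{y_j}^q-\tfrac12\norm{y_j}^{q-1}+CL^{q-1}.
\end{align*}
Since $y_0=0$, Lemma~\ref{l:tail} yields $\PP(\norm{y_j}\ge s)\le C(L/s)^{q-1}$ for $s\ge1$. As $q>3$, we get $\EE[\norm{x_{jL}}^2]\le CL^2$. Within a block, the root mean square of the state grows by at most $CL$. Hence $\zeta(\Um)\le CL^2\le C\eps^{-2}$.

(c) Let $U_0\Let\frac\pi2C_1/\abs\mu$, and fix an integer $i\ge1$. By (a), each rational $\vartheta_0$ has critical authority strictly above $U_0$. Choose $\eps\in(0,1/i)$ so that $\Um\Let U_0+\eps$ is still below that critical authority. Some unit vector $\xi$ then has $\MM[g](\xi)>0$, so there is a $T$ with
\[
\sum_{s<T}g\bigl((A\tr)^s\xi\bigr)>\sqrt{i\,\psi(\eps)} .
\]
With $\xi$, $T$ and $\eps$ fixed, this strict inequality persists for $\vartheta$ in an open interval around $\vartheta_0$. On that interval, Lemma~\ref{l:lower} with $\xi_t=(A\tr)^{T-t}\xi$ gives $\zeta(U_0+\eps)>i\,\psi(\eps)$.

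The union of these intervals over all rational $\vartheta_0$ is open and dense in $(0,1)$. By Baire's theorem, some irrational $\vartheta$ lies in this union for every $i$. Its critical authority is $U_0$, and (c) follows.
\end{proof}

\end{document}
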